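\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\cond}[2]{(#1\mid #2)}
\newcommand{\nol}{\overline}
\newcommand{\pos}{\lozenge}
\newcommand{\M}{\mathsf{M}}
\newcommand{\mac}{\ensuremath{\mathbf{MAC}}}
\newcommand{\acAx}{\ensuremath{\mathfrak{AC}}}
\newcommand{\sys}{\ensuremath{\mathfrak{MAC}^{+}}}

\title{A complete proof system for the modal aleatoric calculus, and the impossibility of a finite equational one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complete Proof System for the Modal Aleatoric Calculus}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The modal aleatoric calculus of French, Gozzard and Reynolds combines independent coin tosses with nested conditional expectations. They proved completeness for its modality-free fragment, and conjectured that a finite list of equations is complete for the whole language. We give a sound and complete proof system for the whole language, over their unconstrained probability models. It adds ten axiom schemes and two finitary rules, without side conditions, to the modality-free system. We also refute the conjecture and all its finite repairs: no finite set of valid equations is complete under equational logic, even for one agent, and even with the help of the first of our two rules. Finally, we show that equivalence of formulae is PSPACE-complete.
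\end{abstract}

\section{Introduction}

This paper determines how to prove that two formulae of the modal aleatoric calculus, \mac, always have the same probability. The calculus was introduced by French, Gozzard and Reynolds \cite{FGR}. Its formulae are sampling protocols, which toss coins, branch on the results, and consult the conditional beliefs of agents. The main theorem of \cite{FGR} says that seven equations axiomatise the protocols that consult no agent. Five further equations are proposed there for the modalities, and their completeness is left as a conjecture.

We extend the completeness theorem to all formulae, with any number of agents and any depth of nesting (Theorem~\ref{thm:complete}). The language and the models are unchanged, and the system is finite when there are finitely many agents. Besides equations it has two rules: one cancels an expectation, and the other uses the equality case of the Cauchy--Schwarz inequality.

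Some such rule is unavoidable. We show that no finite set of valid equations is complete, even together with the cancellation rule (Theorem~\ref{thm:nofinite}). The difficulty is that expectation is linear, while the language has neither addition nor numerical constants other than $0$ and $1$. We finish by showing that equivalence is PSPACE-complete, like validity in the modal logic $\mathbf K$ (Theorem~\ref{thm:pspace}).

\section{Related Work}

The closest result is the modality-free completeness theorem of \cite{FGR}, which is the base of our induction. French has since studied the expressivity of aleatoric propositions with a fixed-point operator \cite{coins}, a first-order extension \cite{marbles}, and a refined syntax with an equational proof system \cite{chance}. French and Smoker \cite{ADL} give an aleatoric description logic, with a PSPACE bound for the consistency of acyclic knowledge bases. We know of no earlier completeness or non-finite-axiomatisability theorem for \mac.

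Complete equational theories are known for related languages. Staton et al.\ \cite{staton} axiomatise the Beta-Bernoulli process, using the linear independence of Bernstein polynomials, as we also do. Piedeleu et al.\ \cite{piedeleu} axiomatise discrete probabilistic programs with conditioning. Furber, Mardare and Mio \cite{riesz} axiomatise a real-valued modal logic based on Riesz spaces. In all these languages, convex combinations with fixed numerical weights are available.

Boolean logics that compare probabilities form a second tradition \cite{FHM}. There, Ibeling et al.\ \cite{ibeling} contrast finitely axiomatisable languages that have explicit arithmetic with purely comparative ones. Our negative result has a similar flavour, but its proof adapts the classical observation that finitely many axioms cannot distinguish characteristic zero from large prime characteristic. Our decision procedure combines Ladner's depth-first model search \cite{ladner} with modular identity testing in the style of Schwartz \cite{schwartz}.

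\section{Syntax and Semantics}

The language and its models are those of \cite{FGR}.

\subsection{Syntax}

Fix a countably infinite set $X$ of variables and a nonempty set $N$ of agents. Formulae are given by
\[
\alpha::=x\ \mid\ \top\ \mid\ \bot\ \mid\ \ite{\alpha}{\alpha}{\alpha}\ \mid\ \cond{\alpha}{\alpha}_i\qquad(x\in X,\ i\in N).
\]
We call $\cond{\alpha}{\beta}_i$ a \emph{conditional}. The \emph{depth} of a formula is the nesting depth of its conditionals. We abbreviate
\[
\begin{gathered}
\alpha\beta=\alpha\cdot\beta=\ite{\alpha}{\beta}{\bot},\qquad
\nol\alpha=\lnot\alpha=\ite{\alpha}{\bot}{\top},\qquad
\alpha\lor\beta=\ite{\alpha}{\top}{\beta},\\
\pos_i\alpha=\lnot\cond{\bot}{\alpha}_i,\qquad
\M_i\alpha=\pos_i\top\cdot\cond{\alpha}{\top}_i .
\end{gathered}
\]
Unary operators bind more tightly than the conjunction $\cdot$, and powers denote repeated conjunctions.

An \emph{atom} is a variable or a conditional. The \emph{outer atoms} of a formula are those with an occurrence that is not inside a conditional. Let $R$ be the ring of integer polynomials with the atoms as indeterminates, and let $R_d$ be the subring generated by the atoms of depth at most $d$. Each formula has a polynomial in its outer atoms:
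\[
[\top]=1,\quad[\bot]=0,\quad[a]=a\ \text{ for atoms }a,\quad
[\ite{\alpha}{\beta}{\gamma}]=[\alpha][\beta]+(1-[\alpha])[\gamma].
\]
We also read a monomial of $R$ as a conjunction of atoms.

Let $S_n(t;z_1,\dots,z_n)$ be the formula that tosses $t$ exactly $n$ times, continues with $z_l$ if the $l$th toss is the only success, and otherwise returns $\bot$. Put $T_n(t)=S_n(t;\top,\dots,\top)$. Then
\[
[S_n]=t(1-t)^{n-1}(z_1+\dots+z_n),\qquad [T_n]=n\,t(1-t)^{n-1}.
\]

\subsection{Semantics}

\begin{definition}
A \emph{probability model} $P=(W,\pi,f)$ consists of a set of worlds $W$, numbers $f_w(x)\in[0,1]$, and weights $\pi_i(w,u)\ge0$ such that each sum $\sum_u\pi_i(w,u)$ is $1$ or $0$. Writing $E^i_w(\alpha)=\sum_u\pi_i(w,u)P_u(\alpha)$, the values of the atoms at $w$ are
\[
P_w(x)=f_w(x),\qquad
P_w(\cond{\alpha}{\beta}_i)=
\begin{cases}E^i_w(\alpha\beta)/E^i_w(\beta)&\text{if }E^i_w(\beta)>0,\\ 1&\text{otherwise.}\end{cases}
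\]
These give a value to each element of $R$, and $P_w(\alpha)$ is the value of $[\alpha]$. An equation is \emph{valid}, written $\alpha\cong\beta$, if $P_w(\alpha)=P_w(\beta)$ in all pointed models $P_w$.
\end{definition}

Thus $\M_i\alpha$ has value $E^i_w(\alpha)$, and $\pos_i\alpha$ has value $1$ if this is positive and $0$ otherwise. The words ``everywhere'' and ``wherever'' always range over all pointed models.

We often take a disjoint union of models and add a \emph{new root}, with distributions and variable values of our choice. This changes no value at the old worlds. In particular, by copying the distributions of $w$ to a new root, we may \emph{reset the variables} at $w$ without changing the value of any conditional.

The \emph{status} of a value is $0$, $1$ or $*$, where $*$ means strictly between $0$ and $1$. The statuses of $\alpha,\beta,\gamma$ determine that of $\ite{\alpha}{\beta}{\gamma}$. The status of $\cond{\alpha}{\beta}_i$ is determined by which of $E^i_w(\alpha\beta)$ and $E^i_w(\nol\alpha\beta)$ are positive.

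\begin{lemma}\label{lem:trees}
Let $\Gamma$ be a set of at most $n$ formulae, closed under subformulae. Every pointed model agrees on $\Gamma$ with the root of a tree model of height at most $n$, in which only the agents of $\Gamma$ have successors, and each has at most $2n+1$ successors at each node.
\end{lemma}

\begin{proof}
By induction on $d$ we find a tree of height at most $d$ that is correct for the members of $\Gamma$ of depth at most $d$. Keep the variable values of $w$. For an agent $i$ of $\Gamma$ with a nonempty distribution, list $E^i_w(\alpha\beta)$ and $E^i_w(\beta)$ for all $\cond{\alpha}{\beta}_i\in\Gamma$ of depth at most $d$. This vector is the mean of a bounded random vector of dimension at most $2n$, so it lies in the convex hull of the values of that random vector. By Carath\'eodory's theorem, $2n+1$ suitably weighted successors give the same mean. Replace them by their trees for $d-1$.\qed
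\end{proof}

The \emph{shape} of such a tree consists of its agent-labelled edges and the statuses of the variables of $\Gamma$ at each node. Its \emph{parameters} are the positive edge weights and the variable values of status $*$. The shape determines the status of every formula of $\Gamma$ at every node. Hence, for a fixed shape, each value is a continuous rational function of the parameters, with rational coefficients.

\begin{lemma}\label{lem:rational}
For formulae $\zeta,\gamma_1,\dots,\gamma_n$, the real span of the vectors $(P_w(\gamma_k))_{k\le n}$ with $P_w(\zeta)=0$ has a basis of rational vectors.
\end{lemma}

\begin{proof}
Realise one such vector in a finite tree, and approximate the parameters by rationals within the same shape. This keeps $\zeta$ zero. So the vector is a limit of rational vectors of the same kind, and lies in their span, which is closed.\qed
\end{proof}

\subsection{Example}\label{sec:example}

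Conditionals satisfy algebraic relations that their polynomials do not show. Fix an agent, a prime $p$ and variables $x,t$. Put $\sigma=t\,\nol t^{\,p-1}$ and $\tau=T_p(t)$, so that $[\tau]=p[\sigma]$. Consider four expectations of $x$:
\[
b_0=\cond{x}{\nol x\sigma},\quad b_1=\cond{x}{\sigma},\quad
b_p=\cond{x}{\ite{x}{\tau}{\sigma}},\quad b_\infty=\cond{x}{x\sigma}.
\]
Let $A$ and $B$ be the expectations of $x\sigma$ and $\nol x\sigma$ at some world. For $c\in\{1,p\}$ the values there satisfy $(cA+B)b_c=cAb_\infty+Bb_0$, that is,
$cA(b_\infty-b_c)=B(b_c-b_0)$. If $A,B>0$, it follows that
\begin{equation}\label{eq:cross}
r_p=p(b_\infty-b_p)(b_1-b_0)-(b_\infty-b_1)(b_p-b_0)
\end{equation}
has value zero. If $A=0<B$ then $b_1=b_p=b_0$. If $B=0<A$ then $b_1=b_p=b_\infty$. If $A=B=0$ then all four values are $1$. So $r_p$ vanishes everywhere, and hence so does its expectation. We will see in Section~\ref{sec:nofinite} that finitely many equations cannot prove this last fact for all $p$.

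\section{Axioms for the modal aleatoric calculus}

We write $\alpha\simeq\beta$ for a derivable equation. All our systems include \emph{equational logic}: reflexivity, symmetry, transitivity, replacement of equals, and uniform substitution of formulae for variables.

\subsection{The aleatoric calculus}

Apart from reflexivity, the axioms of the system \acAx\ of \cite{FGR} are:
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
\textbf{vacuous}&\ite{x}{\top}{\bot}\simeq x&\textbf{ignore}&\ite{x}{y}{y}\simeq y\\
\textbf{always}&\ite{\top}{x}{y}\simeq x&\textbf{never}&\ite{\bot}{x}{y}\simeq y\\
\textbf{tree}&\multicolumn{3}{l}{\ite{\ite{x}{y}{z}}{p}{q}\simeq\ite{x}{\ite{y}{p}{q}}{\ite{z}{p}{q}}}\\
\textbf{swap}&\multicolumn{3}{l}{\ite{x}{\ite{y}{p}{q}}{\ite{y}{r}{s}}\simeq\ite{y}{\ite{x}{p}{r}}{\ite{x}{q}{s}}.}
\end{array}
\]
A \emph{decision tree} is a formula built from $\top$ and $\bot$ by branching on atoms. It is \emph{uniform} over a word of atoms if every branch tests exactly that word. The next lemma is Theorem~1 of \cite{FGR}, with atoms in place of variables. We include a proof because we need its normal form.

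\begin{lemma}[\cite{FGR}]\label{lem:ac}
In \acAx, any two formulae are equivalent to uniform decision trees over a common word, whose letters are precisely their outer atoms. If $[\alpha]=[\beta]$, then $\alpha\simeq\beta$.
\end{lemma}

\begin{proof}
The axioms \textbf{vacuous}, \textbf{tree}, \textbf{always} and \textbf{never} turn any formula into a decision tree. In a uniform tree, \textbf{ignore} inserts a letter into the word, and \textbf{swap}, applied across a level, transposes adjacent letters. The first claim follows by induction.

Suppose that the branches to two leaves differ only by exchanging the outcomes of two tests of the same atom. Move these two levels to the bottom, apply \textbf{swap} to the one subtree of height two containing both leaves, and move the levels back. This exchanges the two leaf labels and changes nothing else. Such exchanges generate all permutations of the leaves with a given weight $\prod_a a^{k_a}(1-a)^{n_a-k_a}$, where $n_a$ counts the tests of $a$. These \emph{Bernstein monomials} are linearly independent. So if $[\alpha]=[\beta]$, the two trees have equally many leaves $\top$ of each weight, and can be made identical.\qed
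\end{proof}

From now on we pass between formulae with equal polynomials without comment.

\subsection{The modal aleatoric calculus}

The system \sys\ extends \acAx\ with the following axioms, for all agents $i,j$. Omitted subscripts are $i$.
\[
\begin{array}{l@{\qquad}l}
\textbf{bool}&\ite{\pos x}{\ite{\pos x}{p}{q}}{\ite{\pos x}{r}{s}}\simeq\ite{\pos x}{p}{s}\\
\textbf{null}&\pos\bot\simeq\bot\\
\textbf{split}&\pos\ite{x}{y}{z}\simeq\pos(xy)\lor\pos(\nol xz)\\
\textbf{repeat}&\pos(xx)\simeq\pos x\\
\textbf{nest}&\pos(y\cdot\M_jx)\simeq\pos(y\cdot\pos_jx)\\
\textbf{edge}&\cond{x}{y}\simeq\ite{\pos(\nol xy)}{\pos(xy)\cdot\cond{x}{y}}{\top}\\
\textbf{support}&\pos x\cdot\M x\simeq\M x\\
\textbf{product}&\M x\cdot\cond{y}{x}\simeq\M(xy)\\
\textbf{not}&\M\nol x\simeq\pos\top\cdot\lnot\cond{x}{\top}\\
\textbf{sum}&\M\ite{x}{y}{z}\simeq\pos\top\cdot\ite{\cond{x}{\top}}{\cond{y}{x}}{\cond{z}{\nol x}}
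\end{array}
\]
The axiom \textbf{sum} is a special case of \textbf{A0} in \cite{FGR}, multiplied by $\pos\top$, and \textbf{bool} plays the role intended for \textbf{A2} there. There are two new rules, in which all formulae are arbitrary.
\begin{description}
\item[Cancel:] If $\ite{\M\gamma}{\alpha}{\delta}\simeq\ite{\M\gamma}{\beta}{\delta}$, then $\pos\gamma\cdot\alpha\simeq\pos\gamma\cdot\beta$.
\item[Ratio:] If $\pos\gamma\simeq\pos\top$ and $\M(\gamma\alpha^2)\cdot\M(\gamma\beta^2)\simeq\M(\gamma\alpha\beta)\cdot\M(\gamma\alpha\beta)$,\\ then $\M(\gamma\alpha)\cdot\M\beta\simeq\M(\gamma\beta)\cdot\M\alpha$.
\end{description}

\begin{lemma}\label{lem:sound}
Every equation derivable in \sys\ is valid.
\end{lemma}

\begin{proof}
The axioms of \acAx\ are polynomial identities. Substitution preserves validity, since a variable can be given the values of any formula throughout a model. The axiom \textbf{bool} holds because $\pos x$ has value $0$ or $1$. In \textbf{repeat} and \textbf{nest}, the two arguments of $\pos$ have the same zeros. The axioms \textbf{null}, \textbf{edge}, \textbf{support}, \textbf{product} and \textbf{not} follow directly from the definition, treating zero denominators separately. The identity $E^i_w\ite{x}{y}{z}=E^i_w(xy)+E^i_w(\nol xz)$ gives \textbf{split} and, with \textbf{product} and \textbf{not}, gives \textbf{sum}.

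For \textbf{Cancel}, subtract the common term, and divide by $E^i_w(\gamma)$ when it is positive. Now suppose that the premises of \textbf{Ratio} are valid. The first, evaluated at a new root with a single successor, shows that $\gamma$ is positive everywhere. The second is then the equality case of the Cauchy--Schwarz inequality for the weights $\pi_i(w,u)P_u(\gamma)$. So on the support of $\pi_i(w,\cdot)$, one of $\alpha,\beta$ is a constant multiple of the other. The conclusion at $w$ follows.\qed
\end{proof}

\subsection{Reasoning by cases}

Completeness will be proved by induction on depth. Let $\mathrm C(d)$ be the statement that \sys\ derives every valid equation between formulae of depth at most $d$. The induction step splits into cases according to which expectations vanish. Within a case, a valid equation reduces to linear relations between expectations, which we derive in Section~\ref{sec:linear}.

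A \emph{guard} is a conjunction $e$, possibly empty, of formulae $\pos_i\gamma$ and $\lnot\pos_i\gamma$. We write $\alpha\approx_e\beta$, or just $\alpha\approx\beta$, for $e\alpha\simeq e\beta$. We say that $\gamma$ is \emph{$i$-null} under $e$ if $\pos_i\gamma\approx_e\bot$.

\begin{lemma}\label{lem:guards}
For every guard $e$:
\begin{enumerate}
\item $\approx$ is a congruence for if-then-else, and $\ell\approx\top$ for each conjunct $\ell$ of $e$.
\item If $b=\pos_i\gamma$, $\alpha\approx_{eb}\beta$ and $\alpha\approx_{e\nol b}\beta$, then $\alpha\approx_e\beta$.
\item \textbf{Cancel} holds with $\approx$ in place of $\simeq$.
\item $\ite{\alpha}{\beta}{\gamma}$ is $i$-null if and only if $\alpha\beta$ and $\nol\alpha\gamma$ are. If $\beta$ is $i$-null then so is $\alpha\beta$, and a disjunction of $i$-null formulae is $i$-null.
\item If $\pos_i(\alpha\beta)\approx\top$, then $\pos_i\beta\approx\top$.
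\end{enumerate}
\end{lemma}

\begin{proof}
Exchanging branches shows that \textbf{bool} also holds with $\lnot\pos x$ as the test. So for each conjunct $\ell$ we have $\ell\ell\simeq\ell$ and
\[
\ite{\ell\alpha}{\ell\beta}{\ell\gamma}\simeq
\ite{\ell}{\ite{\ell}{\ite{\alpha}{\beta}{\gamma}}{\bot}}{\ite{\ell}{\gamma}{\bot}}
\simeq\ell\cdot\ite{\alpha}{\beta}{\gamma}.
\]
Iterating over the conjuncts gives (1). For (2), \textbf{bool} gives $e\alpha\simeq\ite{b}{be\alpha}{\nol be\alpha}$, and likewise for $\beta$. For (3), use $e\cdot\ite{\M\gamma}{\alpha}{\delta}\simeq\ite{\M\gamma}{e\alpha}{e\delta}$.

If $b$ and $b'$ both begin with $\pos_i$, then $b(b\lor b')\simeq b$ by \textbf{bool}, and symmetrically for $b'$. So $b\lor b'\approx\bot$ holds exactly when $b\approx\bot\approx b'$. With \textbf{split} this proves the first sentence of (4). The remaining claims follow from it, from \textbf{null}, and from $\pos_i\beta\simeq\pos_i\ite{\alpha}{\beta}{\beta}\simeq\pos_i(\alpha\beta)\lor\pos_i(\nol\alpha\beta)$.\qed
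\end{proof}

\begin{definition}
Let $a_k=\cond{\alpha_k}{\beta_k}_{i_k}$, for $1\le k\le n$, be distinct conditionals, and put $\gamma_k^+=\alpha_k\beta_k$ and $\gamma_k^-=\nol{\alpha_k}\beta_k$. A \emph{case} for these conditionals is a guard $e$ with one conjunct for each $k$ and each sign. It either \emph{asserts} $\gamma_k^\pm$, by the conjunct $\pos_{i_k}\gamma_k^\pm$, or \emph{denies} it, by the negation of that conjunct. The index $k$ is \emph{open} if both $\gamma_k^+$ and $\gamma_k^-$ are asserted. We let $\zeta_i$ be the disjunction of the denied $\gamma_k^\pm$ with $i_k=i$, or $\bot$ if there are none.
\end{definition}

Wherever $e$ holds, $a_k$ has status $*$ if $k$ is open, value $1$ if $\gamma_k^-$ is denied, and value $0$ otherwise. Let $\phi^e$ result from $\phi$ by replacing the outer occurrences of the non-open $a_k$ with $\top$ or $\bot$ accordingly. By \textbf{edge}, $\phi\approx_e\phi^e$. The new root construction shows that $e$ is satisfiable if and only if each asserted $\gamma_k^\pm$ is positive in some pointed model where $\zeta_{i_k}$ vanishes.

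Suppose the list includes the outer conditionals of $\phi$ and $\psi$. Then $F=[\phi^e]-[\psi^e]$ is a polynomial in some variables $\vec x$ and the open $a_k$. Take indeterminates $y_k^\pm$ and a bound $D$ on the degree of $F$, and clear denominators:
\begin{equation}\label{eq:G}
G(\vec x,\vec y)=\prod_{k\text{ open}}(y_k^++y_k^-)^D\cdot
F\Bigl(\vec x,\Bigl(\frac{y_k^+}{y_k^++y_k^-}\Bigr)_{k\text{ open}}\Bigr)\in\mathbb Z[\vec x,\vec y].
\end{equation}
An \emph{$i$-relation} is an integer linear form in the $y_k^\pm$ with $k$ open and $i_k=i$, which is zero on the values of the $\gamma_k^\pm$ wherever $\zeta_i$ vanishes.

\begin{lemma}\label{lem:step}
If $\phi\cong\psi$ and $e$ is satisfiable, then $G$ belongs to the ideal of $\mathbb Z[\vec x,\vec y]$ generated by the $i$-relations, $i\in N$.
\end{lemma}

\begin{proof}
For each agent $i$ of the list, let $V_i$ be the span of the vectors $(P_w(\gamma_k^\pm))_{k\text{ open},\,i_k=i}$ with $P_w(\zeta_i)=0$. Choose finitely many of these pointed models so that their vectors span $V_i$, and each asserted formula of agent $i$ is positive in one of them. Give them arbitrary positive weights, and let $\vec y$ collect the weighted sums of their vectors. A new root with the normalised weights and any variable values $\vec x$ satisfies $e$, and gives each open $a_k$ the value $y_k^+/(y_k^++y_k^-)$. So $G(\vec x,\vec y)=0$. This polynomial identity in $\vec x$ and the weights holds on a nonempty open set, and hence identically. Thus $G$ vanishes for all real $\vec x$ and all $\vec y\in\prod_iV_i$.

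By Lemma~\ref{lem:rational}, $V_i$ is the common zero set of the $i$-relations. They form a direct summand of the group of integer linear forms in the coordinates of $V_i$, since the quotient is torsion-free. Extend a basis of each summand to a basis of its group, and rewrite $G$ in these coordinates. The coefficients remain integers, and every monomial must contain a coordinate that is an $i$-relation.\qed
\end{proof}

\begin{lemma}\label{lem:zeros}
Assume $\mathrm C(d)$, and let $\delta,\zeta$ have depth at most $d$. If $\delta$ vanishes wherever $\zeta$ does, and $\zeta$ is $i$-null under a guard, then so is $\delta$. If $\delta$ and $\zeta$ have the same zeros, then $\pos_i\delta\simeq\pos_i\zeta$.
\end{lemma}

\begin{proof}
We write null for $i$-null. Put $\delta$ and $\zeta$ in uniform form over a common word. Identify each branch with its conjunction of \emph{literals}, that is, atoms and negated atoms. By Lemma~\ref{lem:guards}(4), it suffices to show that $cm$ is null whenever $c$ is a case for the conditionals of the word and $m$ is a branch of $\delta$ ending in $\top$. All the arguments of $\pos_i$ below have depth at most $d$, so $\mathrm C(d)$ lets us replace them by semantically equivalent formulae.

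If $cm\cong\bot$ we are done. Otherwise take a pointed model where $cm$ is positive. Reset each variable $x$ of the word to $1$ if only the literal $x$ occurs in $m$, to $0$ if only $\nol x$ occurs, and to $1/2$ if both occur. Then $cm$ is still positive, so $\delta$ and $\zeta$ are positive. Hence some branch $m'$ of $\zeta$ ending in $\top$ is positive. Every variable literal of $m'$ occurs in $m$, and $cm'$ is null because $\zeta$ is.

We remove the conditional literals of $m'$ one at a time. Suppose that $c\chi\ell$ is null, where $\ell$ is $a_k$ or $\nol{a_k}$. If $k$ is not open in $c$, then $c\ell\cong c$, since $\ell$ is positive in our model. If $k$ is open, then $\ell\cdot\M_{i_k}\beta_k\cong\M_{i_k}\gamma$ for one of $\gamma=\gamma_k^\pm$. So $c\chi\cdot\M_{i_k}\gamma$ is null, and by \textbf{nest} so is $c\chi\cdot\pos_{i_k}\gamma\cong c\chi$. Either way, $c\chi$ is null.

Thus $cm''$ is null, where $m''$ consists of the variable literals of $m'$. For large $s$, the conjunction $(cm)^{2^s}$ has $cm''$ as a factor, and so is null. By \textbf{repeat}, $cm$ is null.

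For the last claim, split into cases on $\pos_i\delta$ and $\pos_i\zeta$. If either is negated in the guard, both are $\approx\bot$ by the first claim. Otherwise both are $\approx\top$.\qed
\end{proof}

\subsection{Linearity and completeness}\label{sec:linear}

Call a guard \emph{proper} if $\pos_j\eta\approx\top\approx\pos_j\nol\eta$ for some agent $j$ and formula $\eta$. Under a proper guard, $\M_j\eta$ is a coin that can land either way. We use it to simulate addition.

\begin{lemma}\label{lem:ideal}
For every proper guard there is an ideal $J$ of $R$ such that:
\begin{enumerate}
\item $[\phi]-[\psi]\in J$ if and only if $\phi\approx\psi$;
\item if $r\in R$ and $[\M_i\gamma]\,r\in J$, then $[\pos_i\gamma]\,r\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\M_j\eta$. We have $\pos_j\top\approx\top$ by Lemma~\ref{lem:guards}(5), so \textbf{not} gives $\nol\theta\approx\M_j\nol\eta$. By \textbf{Cancel}, $\ite{\theta}{\alpha}{\delta}\approx\ite{\theta}{\beta}{\delta}$ implies $\alpha\approx\beta$, and a common factor $\theta$ or $\nol\theta$ can be cancelled. Put $\omega=\theta\nol\theta$, $s=[\omega]$, and
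\[
\alpha\oplus\beta=\ite{\theta}{\nol\theta\alpha}{\theta\beta},\qquad\text{so that}\qquad[\alpha\oplus\beta]=s([\alpha]+[\beta]).
\]

Say that $(\alpha,\beta)$ \emph{represents} $r\in R$ if $s^kr=[\alpha]-[\beta]$ for some $k\ge0$. Multiplying both formulae by $\omega$ increases $k$. If $(\alpha,\beta)$ and $(\alpha',\beta')$ represent $r$ and $r'$ with the same $k$, then $(\alpha\oplus\alpha',\beta\oplus\beta')$ represents $r+r'$. Also $(\beta,\alpha)$ represents $-r$, and $(a\alpha,a\beta)$ represents $ar$ for any atom $a$. As $(\top,\bot)$ represents $1$, every element of $R$ is represented. Let $J$ consist of the elements represented by some pair with $\alpha\approx\beta$. The same constructions show that $J$ is an ideal.

In (1), the direction from right to left is immediate. Conversely, let $s^k([\phi]-[\psi])=[\alpha]-[\beta]$ with $\alpha\approx\beta$. Then
\[
(\omega^k\phi)\oplus\beta\ \simeq\ (\omega^k\psi)\oplus\alpha\ \approx\ (\omega^k\psi)\oplus\beta,
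\]
where the first step is Lemma~\ref{lem:ac}. Cancelling gives $\nol\theta\omega^k\phi\approx\nol\theta\omega^k\psi$, and then $\phi\approx\psi$.

For (2), let $(\alpha,\beta)$ represent $r$. By (1), $\M_i\gamma\cdot\alpha\approx\M_i\gamma\cdot\beta$. So $\pos_i\gamma\cdot\alpha\approx\pos_i\gamma\cdot\beta$ by \textbf{Cancel}, and this pair represents $[\pos_i\gamma]\,r$.\qed
\end{proof}

For the next four lemmas fix a proper guard, its ideal $J$, and an agent $i$, whose subscript we omit. Write $\equiv$ for congruence modulo $J$. Let $\mu:R\to R/J$ be the additive map that sends each monomial $m$ to the class of $[\M m]$. By Lemma~\ref{lem:ac}, the order of the conjuncts of $m$ does not matter.

\begin{lemma}\label{lem:mu}
For every formula $\alpha$, $\mu([\alpha])$ is the class of $[\M\alpha]$.
\end{lemma}

\begin{proof}
The axioms \textbf{sum}, \textbf{not} and \textbf{product} give
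\[
[\M\ite{\alpha}{\beta}{\gamma}]\equiv[\M\alpha]\cond{\beta}{\alpha}+[\M\nol\alpha]\cond{\gamma}{\nol\alpha}\equiv[\M(\alpha\beta)]+[\M(\nol\alpha\gamma)].
\]
Taking $\beta=\gamma$ gives $[\M(\nol\alpha\gamma)]\equiv[\M\gamma]-[\M(\alpha\gamma)]$. Hence, for a monomial $m$ and an atom $a$,
\[
[\M(m\cdot\ite{a}{\beta}{\gamma})]\equiv[\M(ma\beta)]+[\M(m\gamma)]-[\M(ma\gamma)].
\]
Also $\M\bot\simeq\bot$ by \textbf{support} and \textbf{null}. Induction on a decision tree $\alpha$ now shows that $\mu(m[\alpha])$ is the class of $[\M(m\alpha)]$ for all monomials $m$.\qed
\end{proof}

We must show that $\mu$ also respects semantic relations, such as $r_p=0$. We start with the simplest ones. This is the only place where \textbf{Ratio} is applied.

\begin{lemma}\label{lem:scale}
Assume $\mathrm C(d)$. Let $\alpha,\beta$ have depth at most $d$, and let $q\ge1$ be an integer. If $q[\alpha]-[\beta]$ vanishes everywhere, then $\mu(q[\alpha]-[\beta])=0$.
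\end{lemma}

\begin{proof}
If $d=0$ then $q[\alpha]-[\beta]$ is the zero polynomial. If $q=1$ then $\alpha\simeq\beta$ by $\mathrm C(d)$, and Lemma~\ref{lem:mu} applies. So let $d\ge1$ and $q\ge2$. Then $\alpha$ is at most $1/2$ everywhere. Put
\[
\kappa=\nol\alpha^{\,q-1},\qquad\gamma=\kappa^2,\qquad\sigma=\kappa\alpha,\qquad\tau=T_q(\alpha).
\]
As $\gamma$ is positive everywhere, Lemma~\ref{lem:zeros} gives $\pos\gamma\simeq\pos\top$ and $\pos(\gamma\alpha)\simeq\pos\alpha\simeq\pos\beta$.

The equation $\M(\sigma^2)\cdot\M(\tau^2)\simeq\M(\sigma\tau)\cdot\M(\sigma\tau)$ is derivable. Indeed, with a variable in place of $\alpha$ it has depth one and is valid, since $[\tau]=q[\sigma]$, so we may use $\mathrm C(d)$ and substitute. Next, $\tau\simeq\kappa\beta$ by $\mathrm C(d)$. Replacing $\tau$ by $\kappa\beta$ turns this equation into the second premise of \textbf{Ratio}. Therefore
\[
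\M(\gamma\alpha)\cdot\M\beta\simeq\M(\gamma\beta)\cdot\M\alpha.
\]
Since $\gamma\beta\simeq\kappa\tau$ and $[\kappa\tau]=q[\gamma\alpha]$, Lemma~\ref{lem:mu} gives $[\M(\gamma\beta)]\equiv q[\M(\gamma\alpha)]$. Thus
\[
[\M(\gamma\alpha)]\,(q[\M\alpha]-[\M\beta])\in J.
\]
By Lemma~\ref{lem:ideal}(2) the first factor may be replaced by $[\pos(\gamma\alpha)]$. As $\pos(\gamma\alpha)\simeq\pos\alpha\simeq\pos\beta$, the axiom \textbf{support} removes that factor.\qed
\end{proof}

Every relation that holds everywhere can be reduced to relations of this simple kind.

\begin{lemma}\label{lem:global}
Assume $\mathrm C(d)$. If $r\in R_d$ vanishes everywhere, then $\mu(r)=0$.
\end{lemma}

\begin{proof}
Write $r$ as an integer combination of monomials $m_1,\dots,m_n$. For each of the $2^n$ choices of formulae $z_k\in\{m_k,\nol{m_k}\}$, we can pick a sign and write
\[
\pm r=c+U-V,
\]
where $c\ge0$ is an integer and $U,V$ are linear forms in $[z_1],\dots,[z_n]$ with nonnegative integer coefficients. Let $K\ge1$ bound the coefficients of $U$ and of $cU+V$ for all choices. Fix a choice, and put $g=\prod_k(1-[z_k])^K$.

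For integers $0\le n_k\le K$, the polynomial $g\cdot(1+\sum_kn_k[z_k])$ is that of a formula of depth at most $d$. This formula tosses each $z_k$ exactly $K$ times, and returns $\top$ if all tosses fail. If the only success is one of the first $n_k$ tosses of some $z_k$, it continues with $\nol{z_k}$. Otherwise it returns $\bot$. So there are $\alpha,\beta$ of depth at most $d$ with
\[
[\alpha]=g(1+U),\qquad[\beta]=g(1+cU+V),\qquad(c+1)[\alpha]-[\beta]=\pm gr.
\]
For each monomial $m\in R_d$, Lemma~\ref{lem:scale} applied to $m\alpha$ and $m\beta$ gives $\mu(mgr)=0$. Hence $\mu$ vanishes on $R_d\,gr$.

Expanding $(m_k+(1-m_k))^{2K-1}$ shows that $m_k^K$ and $(1-m_k)^K$ generate the unit ideal of $R_d$. Multiplying over $k$, so do the $2^n$ polynomials $g$. Therefore $\mu(r)=0$.\qed
\end{proof}

\begin{lemma}\label{lem:local}
Assume $\mathrm C(d)$, and let $\zeta$ be an $i$-null formula of depth at most $d$. If $r\in R_d$ vanishes wherever $\zeta$ does, then $\mu(r)=0$.
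\end{lemma}

\begin{proof}
Consider the atoms that occur in $r$ or are outer atoms of $\zeta$. Let $c$ range over the cases for the conditionals among them, so that $\sum_c[c]=1$. Fix $K$ greater than the degree of $r$, and let $m$ range over the conjunctions $\prod_xx^{k_x}\nol x^{\,K-k_x}$ in the variables among them. Using $x^k=x^k(x+(1-x))^{K-k}$, write
\[
r=\sum_m[m]\,r_m=\sum_{c,m}[cm]\,r_m,
\]
where each $r_m\in R_d$ involves only conditionals. We show that $\mu$ sends each summand to zero.

If $cm$ vanishes wherever $\zeta$ does, then it is $i$-null by Lemma~\ref{lem:zeros}. So is $cmm'$ for every monomial $m'$, and then $\M(cmm')\approx\bot$ by \textbf{support}. Lemma~\ref{lem:mu} gives $\mu([cm]r_m)=0$.

Otherwise there is a pointed model $P_w$ where $\zeta$ is zero and $cm$ is positive. Let $\Phi$ be the set of valuations of our variables that have the same statuses as at $w$. Take any pointed model satisfying $c$, and reset its variables to any point of $\Phi$. The outer atoms of $\zeta$ now have the same statuses as at $w$, so $\zeta$ vanishes, and so does $r$. The Bernstein monomials that are not identically zero on $\Phi$ restrict to distinct Bernstein monomials in the variables of status $*$. They are therefore linearly independent on $\Phi$, and $[m]$ is one of them. Resetting does not change the value of any coefficient $r_{m'}$, so $r_m$ has value zero. Thus $[cm]r_m$ vanishes everywhere, and Lemma~\ref{lem:global} applies.\qed
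\end{proof}

\begin{theorem}\label{thm:complete}
For all formulae $\phi,\psi$ of \mac, we have $\phi\cong\psi$ if and only if $\phi\simeq\psi$ is derivable in \sys.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:sound}. The statement $\mathrm C(0)$ follows from Lemma~\ref{lem:ac}, since polynomials that agree on a cube are equal. Assume $\mathrm C(d)$, and let $\phi\cong\psi$ have depth at most $d+1$. By Lemma~\ref{lem:guards}(2), it suffices to prove $\phi\approx_e\psi$ for each case $e$ for their outer conditionals. The formulae $\gamma_k^\pm$ and $\zeta_i$ have depth at most $d$, and $\zeta_i$ is $i$-null under $e$.

If $e$ is unsatisfiable, some asserted $\gamma_k^\pm$ vanishes wherever $\zeta_{i_k}$ does. Lemma~\ref{lem:zeros} gives $\top\approx\pos_{i_k}\gamma_k^\pm\approx\bot$, so $\phi\approx\ite{\top}{\phi}{\psi}\approx\ite{\bot}{\phi}{\psi}\approx\psi$.

Let $e$ be satisfiable. It is enough to show $\phi^e\approx\psi^e$. If no index is open, Lemma~\ref{lem:step} gives $F=G=0$, and Lemma~\ref{lem:ac} applies. If some $k$ is open, then $e$ is proper, with $\eta=\alpha_k$, by Lemma~\ref{lem:guards}(5). Let $J$ be its ideal, and substitute $[\M_{i_k}\gamma_k^\pm]$ for $y_k^\pm$, for all open $k$. By Lemmas~\ref{lem:mu} and~\ref{lem:local}, every $i$-relation is sent into $J$. By Lemma~\ref{lem:step}, so is $G$. Under this substitution, Lemma~\ref{lem:mu} and \textbf{product} give
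\[
y_k^++y_k^-\equiv[\M_{i_k}\beta_k],\qquad y_k^+\equiv[\M_{i_k}\beta_k]\,a_k.
\]
So by \eqref{eq:G}, $\prod_{k\text{ open}}[\M_{i_k}\beta_k]^D\cdot F\in J$. Since $\pos_{i_k}\beta_k\approx\top$ for open $k$, Lemma~\ref{lem:ideal}(2) removes these factors one by one. Thus $F\in J$, and $\phi^e\approx\psi^e$ by Lemma~\ref{lem:ideal}(1).\qed
\end{proof}

\section{Limits of Equational Reasoning}\label{sec:nofinite}

The system conjectured to be complete in \cite{FGR} consists of finitely many equations for each agent. As printed in the extended version, its axiom \textbf{A2} is $b\simeq\ite{b}{b}{\nol b}$ with $b=\cond{\bot}{x}_i$. This fails when $b$ is $0$, and presumably $\top$ was intended on the left. We show that no finite repair is both sound and complete.

For each prime $p$ we build an algebra in which an agent considers two things possible: an ordinary world, and the reduction of that world modulo $p$. A fixed valid equation cannot detect this when $p$ is large, but the relation \eqref{eq:cross} can.

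Let $O$ be the ring of reals $a+b\sqrt p$, where $a,b$ are rationals with denominators prime to $p$. It is the valuation ring of $\mathbb Q(\sqrt p)$ for the $p$-adic valuation, in which $\sqrt p$ has valuation $1/2$. Its residue homomorphism sends $a+b\sqrt p$ to $a\bmod p$. Let $I$ be the set of elements of $O\cap[0,1]$ with residue $0$ or $1$. For $c\in I$ let $h(c)\in\{0,1\}$ be that residue, read as a real number, and put
\[
L(c)=\tfrac12\,(c+h(c)).
\]
The set $I$ is closed under $(a,b,c)\mapsto ab+(1-a)c$, and $h$ preserves this operation. Hence $L(b)=L(ab)+L((1-a)b)$. Moreover $L(c)\ge0$, with equality exactly when $c=0$.

\begin{definition}
The algebra $\mathcal B_p$ consists of the tuples $(a_0,a_1,a_2,a_3)$ with $a_0,a_1\in I\cap\mathbb Q$, $a_2\in I$ and $a_3\in[0,1]$. The constants and if-then-else act coordinatewise. For every agent,
\[
\cond{a}{b}_i=\Bigl(1,\ 1,\ \frac{a_0b_0+\sqrt p\,a_1b_1}{b_0+\sqrt p\,b_1},\ \frac{L(a_2b_2)}{L(b_2)}\Bigr),
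\]
where a fraction with zero denominator is read as $1$.
\end{definition}

We check that coordinate $2$ lies in $I$. If $b_0,b_1$ are not both zero, it equals $\lambda a_0+(1-\lambda)a_1$ with $\lambda=b_0/(b_0+\sqrt p\,b_1)\in[0,1]$. The valuations of $b_0$ and $\sqrt p\,b_1$ differ, so $\lambda$ or $1-\lambda$ has positive valuation. Thus $\lambda\in I$, as required.

Under any assignment to the variables, coordinates $0,1,2$ are the values in an ordinary probability model. Its worlds $0$ and $1$ have no successors, and world $2$ sees them with odds $1:\sqrt p$.

\begin{lemma}\label{lem:large}
Each valid equation holds in $\mathcal B_p$ for all but finitely many primes $p$.
\end{lemma}

\begin{proof}
Let $\phi\cong\psi$. For each satisfiable case for their outer conditionals, Lemma~\ref{lem:step} puts $G$ in the ideal generated by finitely many $i$-relations. Choose these, and let $p$ exceed the sum of the absolute values of the coefficients of each chosen relation.

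Take any assignment in $\mathcal B_p$. Only coordinate $3$ needs attention. Let $g_k^\pm$ be the value of $\gamma_k^\pm$ at world $2$, and let $e$ be the case that asserts exactly those $\gamma_k^\pm$ with $g_k^\pm>0$. This case holds at a new root whose only successor, for every agent, is world $2$. Every $\zeta_i$ vanishes at world $2$.

Each chosen relation for $e$ is therefore zero at $(g_k^\pm)$. Its value at $(h(g_k^\pm))$ is then an integer divisible by $p$, of absolute value less than $p$, and so is zero. By linearity the relation is zero at $(L(g_k^\pm))$. Hence $G$ vanishes at $\vec y=(L(g_k^\pm))$, whatever $\vec x$ is.

In coordinate $3$, the $k$th conditional has value $L(g_k^+)/(L(g_k^+)+L(g_k^-))$, with the same convention for zero denominators. For non-open $k$ this is the value prescribed by $e$, and for open $k$ the denominator is positive. So \eqref{eq:G} shows that $\phi$ and $\psi$ agree in coordinate $3$.\qed
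\end{proof}

\begin{lemma}\label{lem:fails}
For each prime $p$, some valid equation of depth two, with two variables and one agent, fails in $\mathcal B_p$.
\end{lemma}

\begin{proof}
Expand \eqref{eq:cross} as $r_p=\sum_{l=1}^n([\lambda_l]-[\rho_l])$, where $n=2p+2$ and each $\lambda_l,\rho_l$ is a conjunction of two of the conditionals $b_0,b_1,b_p,b_\infty$ of Section~\ref{sec:example}. As $r_p$ vanishes everywhere, linearity of expectation gives
\[
S_n(t;\M\lambda_1,\dots,\M\lambda_n)\ \cong\ S_n(t;\M\rho_1,\dots,\M\rho_n).
\]
In $\mathcal B_p$ assign $x=(1,0,0,0)$ and $t=(\frac p{p+1},\frac p{p+1},0,\frac12)$. At world $2$, the conditionals $b_0,b_1,b_p,b_\infty$ have values
\[
0,\qquad\frac1{1+\sqrt p},\qquad\frac{\sqrt p}{1+\sqrt p},\qquad1.
\]
Their images under $h$ are $0,1,0,1$. The polynomial $r_p$ takes the value $0$ at the first quadruple and $p$ at the second. Coordinate $3$ of $\M\lambda$ is $L$ applied to coordinate $2$ of $\lambda$. So in coordinate $3$ the two sides differ by $2^{-n}p/2\ne0$.\qed
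\end{proof}

\begin{theorem}\label{thm:nofinite}
Let $\Sigma$ be a finite set of valid equations of \mac. There is a valid equation of depth two, with two variables and one agent, that cannot be derived from $\Sigma$ by equational logic, even with the rule \textbf{Cancel}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:large}, some $\mathcal B_p$ satisfies $\Sigma$. The equations that hold in an algebra are closed under equational logic. Those that hold in $\mathcal B_p$ are also closed under \textbf{Cancel}, because in every coordinate either $\pos\gamma$ is zero or $\M\gamma$ is a nonzero real. So every derivable equation holds in $\mathcal B_p$, and Lemma~\ref{lem:fails} completes the proof.\qed
\end{proof}

In particular, for finitely many agents, \textbf{Ratio} cannot be replaced in \sys\ by finitely many valid equations.

\section{Complexity}

Let $\phi,\psi$ have total length $n$. By Lemma~\ref{lem:trees}, if they are inequivalent then they differ on a tree of height at most $n$ and branching at most $n(2n+1)$. Such a tree may be exponentially large, so we avoid computing its real values.

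Fix a shape within these bounds. Only ratios of weights matter, so we allow arbitrary positive weights. The admissible parameters then form a nonempty open set. Unfolding the semantics writes the difference of $\phi$ and $\psi$ at the root as an expression $Q$ in the parameters, $0$, $1$ and $+,-,\times,\div$. Here a conditional is replaced by $1$ if the shape makes its denominator zero, so all divisors in $Q$ are positive at admissible parameters. Each level of the syntax multiplies the size by $O(n)$. Hence $Q$, written as a tree, has $s\le n^{O(n)}$ nodes.

\begin{lemma}\label{lem:modp}
The formulae differ on some model of this shape if and only if $Q$ is defined and nonzero at some point over some prime field $\mathbb F_p$. If so, $p$ can be chosen with $O(\log s)$ bits.
\end{lemma}

\begin{proof}
Give each subexpression an integer polynomial numerator and denominator by the usual rules for fractions, without cancelling. By induction, these have degree at most $s$, and the absolute values of their coefficients sum to at most $2^s$. Each denominator is a product of numerators of divisors. Over any field, $Q$ is defined at a point exactly when the numerators of all its divisors are nonzero there, and then its value is that of its fraction. So the formulae differ on this shape exactly when the numerator $A$ of $Q$ is a nonzero polynomial. In particular, a nonzero value over $\mathbb F_p$ shows that they differ.

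Conversely, let $A\ne0$, and let $H$ be the product of $A$ and the numerators of all divisors. Then $H\ne0$, its degree is at most $s^2$, and its coefficients have absolute value at most $2^{s^2}$. Among the first $2s^2+1$ primes, one exceeds $s^2$ and does not divide a chosen nonzero coefficient of $H$. This prime $p$ has $O(\log s)$ bits. Modulo $p$, the polynomial $H$ is nonzero and has degree less than $p$, so it is nonzero at some point over $\mathbb F_p$.\qed
\end{proof}

\begin{theorem}\label{thm:pspace}
Deciding whether $\phi\cong\psi$ is PSPACE-complete. Hardness holds for one agent and no variables.
\end{theorem}

\begin{proof}
To verify inequivalence, guess a prime with $O(n\log n)$ bits. Then guess a shape within the bounds above, together with parameter values in $\mathbb F_p$, in depth-first order. Each node returns the status and the value in $\mathbb F_p$ of every subformula. Division by zero yields the value ``undefined'', which propagates through arithmetic operations.

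While visiting its children, a node keeps two running sums for each conditional $\cond{\alpha}{\beta}_i$. It also keeps two bits, recording whether $\alpha\beta$ and $\nol\alpha\beta$ have had nonzero status at an $i$-successor. These bits determine the status of the conditional, and whether its value is $1$ or the quotient of the sums. Accept if $\phi$ and $\psi$ have defined and different values at the root. Only one branch is stored, so the space is polynomial. Lemma~\ref{lem:modp} gives correctness. By Savitch's theorem \cite{savitch}, nondeterministic polynomial space equals PSPACE, which is closed under complement.

For hardness we use the theorem of Chagrov and Rybakov \cite{chagrov} that validity of variable-free formulae in $\mathbf K$ is PSPACE-complete. As in \cite{FGR}, read such a formula $\chi$ in \mac\ using $\top,\bot,\lnot,\cdot$ and $\pos_i$. Its value at each world is its truth value in the frame formed by the edges of positive weight. Every finite frame arises in this way, and $\mathbf K$ has the finite model property. So $\chi$ is valid in $\mathbf K$ if and only if $\chi\cong\top$.\qed
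\end{proof}

\section{Conclusion}

Over unconstrained probability models, the valid equations of the modal aleatoric calculus are generated by finitely many axiom schemes and two additional rules. They are not generated by finitely many equations, and deciding them is PSPACE-complete. We have not tried to make the axioms independent, and we do not know whether \textbf{Cancel} can be replaced by equations when \textbf{Ratio} is present. Consequence from hypotheses, and models whose agents know their own distributions, remain to be treated. Both restrict the addition of new roots, on which our arguments rely.

\end{document}
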